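\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\tr}[1]{\mathrm{tr}\left\{#1\right\}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}

\begin{document}

\title{Quantum entropy inequalities with and without fluctuation theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic entropy of a finite-dimensional quantum system is minus the logarithm of an eigenvalue of its state, drawn with its own weight. We ask which entropy inequalities follow from a fluctuation theorem for some joint probability distribution of these variables. Classically, all linear inequalities do. We show that Holevo's bound, with the receiver's actual outcome, and strong subadditivity each do: a violation by $t$ nats has probability at most $2e^{-t/2}$, and the rate $1/2$ is optimal. A sum of four subadditivity inequalities on nine parties does not. We construct $n$-qubit states for which every joint distribution violates it by $\Omega(n^{0.616})$ with probability at least $1/12$, and for which every choice of one nonzero eigenvalue per subsystem violates strong subadditivity by such an amount. Finally, the classical and entangled values of any two-player game are, to any prescribed accuracy, the optimal classical and quantum constants in an inequality for the rescaled spectra of overlapping marginals. With unrestricted dimensions and number of parties, the quantum constants are therefore not even approximately computable.
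\end{abstract}

\maketitle

Fluctuation theorems turn the second law into a statement about single runs of an experiment. Entropy becomes a random variable \cite{sei05}, an identity such as Jarzynski's \cite{jar97} makes its decrease exponentially unlikely, and the familiar inequality follows on averaging. Kafri and Deffner \cite{kaf12} asked whether Holevo's bound \cite{hol73} has the same origin, and derived it from a two-time measurement. Their second observable is a sum of two noncommuting terms, so a run yields neither the receiver's outcome nor a separate entropy for the average signal. Quantum fluctuation theorems in which each subsystem keeps its own entropy are known for mutual information \cite{mic20}. For data processing they have been formulated with quasiprobabilities or complex entropy production \cite{kwo19,zha22}. In the case of work there are theorems explaining why ordinary probabilities cannot suffice \cite{per17,los18}. It is natural to ask the corresponding question about information. Can the subsystems of a quantum state be assigned random entropies, with the correct individual statistics, that obey the entropy inequalities run by run?

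This paper answers the question in three parts. In the first we obtain fluctuation theorems with ordinary probabilities for Holevo's bound and for strong subadditivity \cite{lie73}, and determine the optimal decay rate of violations.

In the second part we show that valid fluctuation theorems cannot in general be combined. We exhibit an entropy inequality, true for all quantum states, that has no fluctuation theorem of this kind. The obstruction is a Greenberger-Horne-Zeilinger (GHZ) paradox \cite{mer90} among the eigenvalues of the marginals of one state. In contrast to entropic Bell inequalities \cite{bra88}, its statement involves no measurement settings. A different obstruction for overlapping marginals is the failure of simultaneous smoothing \cite{dre13}, recently proved by Collins \cite{col26}. That result concerns the existence of a nearby quantum state, while ours concerns the spectra alone.

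In the third part we show that every two-player nonlocal game can be written into spectra. The spectral marginal problem has been solved for disjoint subsystems \cite{kly04}. For overlapping ones there are a representation-theoretic criterion \cite{chr18} and a hierarchy that refutes every incompatible list of spectra in a given dimension, with some certificates valid in all dimensions \cite{hub22}. We prove that the dimension-independent inequalities for rescaled spectra admit no complete effective description, even an approximate one.

\subparagraph{Stochastic entropies}

All Hilbert spaces are finite dimensional. For a set $X$ of parties, the stochastic entropy $s_X$ is the outcome of measuring $-\ln\rho_X$ in the state $\rho_X$. It equals $-\ln\nu$ with probability $\nu$ times the multiplicity of the eigenvalue $\nu$. Thus $\la s_X\ra=S(\rho_X)$ and $s_\emptyset=0$. A \emph{coupling} is any joint probability distribution of several $s_X$ with these marginals. We do not require that it arise from a sequence of measurements.

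Given an inequality $\sum_Xc_XS(\rho_X)\geq0$, put $\Sigma=\sum_Xc_Xs_X$. We say that the inequality \emph{has a fluctuation theorem} if there are constants $\lambda>0$ and $\gamma<\infty$, independent of the state and the dimensions, such that every state admits a coupling with
\begin{equation}
\label{ft}
\la e^{-\lambda\Sigma}\ra\leq\gamma\,.
\end{equation}
This implies $\Pr(\Sigma\leq-t)\leq\gamma e^{-\lambda t}$.

Classically every valid linear inequality has one, as may be expected from the analogous fact for Kolmogorov complexity \cite{ham00}. Evaluate all $s_X$ on one sample of the distribution $p$, and let $\tilde p\propto p\,e^{-\lambda\Sigma}$. With $D$ the relative entropy,
\begin{equation}
\begin{split}
-\ln\la e^{-\lambda\Sigma}\ra={}&D(\tilde p\|p)+\lambda\sum_Xc_XD(\tilde p_X\|p_X)\\
&+\lambda\sum_Xc_XS(\tilde p_X)\,.
\end{split}
\end{equation}
The last sum is nonnegative, and $0\leq D(\tilde p_X\|p_X)\leq D(\tilde p\|p)$. Hence Eq.~\eqref{ft} holds with $\gamma=1$ whenever $\lambda\sum_{c_X<0}|c_X|\leq1$. The same coupling serves all inequalities at once.

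Quantum subadditivity is covered by the two-time scheme of Ref.~\cite{kaf12}. For disjoint $X$ and $Y$, measure $\rho_{XY}$, and then $\rho_X$ and $\rho_Y$. The first measurement leaves $\rho_{XY}$ unchanged, so the outcomes form a coupling. If $P$ projects onto the support of $\rho_{XY}$, then
\begin{equation}
\label{sub}
\la e^{-(s_X+s_Y-s_{XY})}\ra=\tr{P\,\rho_X\otimes\rho_Y}\leq1\,.
\end{equation}
The same argument applies to three disjoint sets.

\subparagraph{Holevo's bound and strong subadditivity}

Alice sends the state $\rho_j$ with probability $\pi_j$, and Bob's measurement $\{M_k\}$ gives the outcome $k$ with probability $\pi_{k|j}=\tr{\rho_jM_k}$. Both alphabets are finite. Write $\bar\rho=\sum_j\pi_j\rho_j$, $\pi_k=\tr{\bar\rho M_k}$ and $I_{k,j}=\ln(\pi_{k|j}/\pi_k)$. A coupling now means a distribution of $(j,k,s,\bar s)$ in which $(j,k)$ has probability $\pi_j\pi_{k|j}$, the variable $s$ given $j$ is the stochastic entropy of $\rho_j$, and $\bar s$ is that of $\bar\rho$. The two quantities of interest are
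\begin{align}
\label{hol}
\Sigma&=\bar s-s-I_{k,j}\,,\\
\label{ssa}
\Sigma&=s_{AB}+s_{BC}-s_B-s_{ABC}\,.
\end{align}
The first averages to $\chi-I$, the Holevo quantity minus Bob's mutual information. The second averages to the conditional mutual information of a state $\rho_{ABC}$.

\textbf{Theorem 1.} \emph{For every ensemble and measurement in Eq.~\eqref{hol}, and for every state in Eq.~\eqref{ssa}, there is a coupling such that}
\begin{equation}
\label{main1}
\Pr(\Sigma\leq-t)\leq\frac{2}{1+e^{t/2}}\,,\quad
\la e^{-\lambda\Sigma}\ra\leq\frac{2\pi\lambda}{\sin2\pi\lambda}
\end{equation}
\emph{for all $t\geq0$ and $0<\lambda<1/2$. In neither case does a dimension-independent bound \eqref{ft} hold for any $\lambda>1/2$.}

Jensen's inequality and the limit $\lambda\to0$ give $\la\Sigma\ra\geq0$, so the theorem contains both average inequalities.

For the proof, consider a state $\rho=\sum_m\nu_m\proj{\phi_m}$ and an operator $\sigma=\sum_n\mu_n\proj{\psi_n}\geq0$ whose support contains that of $\rho$. Measuring $\rho$ and then $\sigma$ produces $x=\ln(\nu_m/\mu_n)$ with probability $\nu_m|\langle\psi_n|\phi_m\rangle|^2$, as in Ref.~\cite{nus09}. Add independent logistic noise $\zeta$, defined by $\Pr(\zeta\leq y)=1/(1+e^{-y})$. For $\theta>0$,
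\begin{equation}
\label{var}
\begin{split}
&\Pr(x+\zeta\leq\ln\theta)=\sum_{m,n}|\langle\psi_n|\phi_m\rangle|^2\frac{\theta\nu_m\mu_n}{\nu_m+\theta\mu_n}\\
&\quad=\min_O\,\tr{\rho\,O^\dagger O+\theta\sigma(\id-O)(\id-O)^\dagger},
\end{split}
\end{equation}
where $0/0=0$. The second equality follows by minimizing separately over each matrix element $\bra{\psi_n}O\ket{\phi_m}$.

The last expression is monotone under any channel $\mbb{E}$, by a standard argument \cite{pus75,pet86}. Restrict the minimum to $O=\mbb{E}^\dagger(O')$ and apply the Schwarz inequality $\mbb{E}^\dagger(Q)^\dagger\mbb{E}^\dagger(Q)\leq\mbb{E}^\dagger(Q^\dagger Q)$ to both terms. If $x'$ and $\zeta'$ are defined in the same way from $\mbb{E}(\rho)$ and $\mbb{E}(\sigma)$, we obtain
\begin{equation}
\Pr(x+\zeta\leq y)\leq\Pr(x'+\zeta'\leq y)\quad\text{for all }y\,.
\end{equation}
Now generate both sums by evaluating their inverse distribution functions at one uniform random number. Then $x+\zeta\geq x'+\zeta'$ always. Draw each measurement record from its conditional distribution given the corresponding sum. Both records keep their original statistics, and
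\begin{equation}
\label{noise}
x-x'\geq\zeta'-\zeta\,,
\end{equation}
where $\zeta$ and $\zeta'$ are each logistic, although no longer independent of one another.

If $x-x'\leq-t$, then $\zeta\geq t/2$ or $\zeta'\leq-t/2$. This gives the first bound in Eq.~\eqref{main1} for $x-x'$. The second follows from Eq.~\eqref{noise}, the Cauchy-Schwarz inequality and $\la e^{\pm2\lambda\zeta}\ra=2\pi\lambda/\sin2\pi\lambda$.

For Holevo's bound, apply this conditionally on $j$, with $\rho=\rho_j$, $\sigma=\bar\rho$ and $\mbb{E}(\cdot)=\sum_k\tr{M_k\,\cdot\,}\proj{k}$. Then $x=\bar s-s$ and $x'=I_{k,j}$. Averaging over $j$ gives $\bar s$ the required distribution. For strong subadditivity take $\rho=\rho_{ABC}$, $\sigma=\rho_{AB}\otimes\id_C$ and $\mbb{E}=\mathrm{tr}_A$. Then $x=s_{AB}-s_{ABC}$ and $x'=s_B-s_{BC}$. In both cases $\Sigma=x-x'$.

\paragraph*{Optimality of the rate}
Let Bob measure the $d$ equally likely pure signals
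\begin{equation}
\frac{1}{\sqrt2}\ket{j}+\frac{1}{\sqrt{2(d-1)}}\sum_{k\neq j}\ket{k}
\end{equation}
in the basis $\{\ket{k}\}$. Here $s=0$, and $I_{k,j}=\ln(d/2)$ with probability at least $1/2$. The uniform superposition is an eigenvector of $\bar\rho$ with eigenvalue $1/2+\sqrt{d-1}/d$, so $\bar s\leq\ln2$ with at least that probability. In every coupling the two events must overlap, and
\begin{equation}
\Pr\big(\Sigma\leq-\ln(d/4)\big)\geq\sqrt{d-1}/d\,.
\end{equation}
Hence $\la e^{-\lambda\Sigma}\ra$ diverges with $d$ if $\lambda>1/2$. For Eq.~\eqref{ssa}, store $j$ in $C$ and embed the signal by $\ket{k}\mapsto\ket{k}_A\ket{k}_B$. Then $s_B=s_{ABC}=\ln d$, while $s_{AB}$ and $s_{BC}$ are distributed as $\bar s$ and $2\ln d-I_{k,j}$. The same estimate applies, and Theorem 1 is proved.

\subparagraph{An inequality without a fluctuation theorem}

Consider three laboratories $\mc{X},\mc{Y},\mc{Z}$, each consisting of three parties $B,A_0,A_1$. For $i=0,1$, denote the subsystem $BA_i$ of these laboratories by $X_i$, $Y_i$ and $Z_i$, respectively. Define
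\begin{equation}
\label{ghz}
\begin{split}
\Sigma_{ijk}&=s_{X_i}+s_{Y_j}+s_{Z_k}-s_{X_iY_jZ_k}\,,\\
\Sigma&=\Sigma_{000}+\Sigma_{011}+\Sigma_{101}+\Sigma_{110}\,.
\end{split}
\end{equation}
Subadditivity gives $\la\Sigma\ra\geq0$ for every state. By Eq.~\eqref{sub}, each of the four terms has a fluctuation theorem with $\lambda=\gamma=1$. Let $\alpha=4-\frac32\log_23=1.6225\ldots$

\textbf{Theorem 2.} \emph{For every power of two $L\geq8$ there is a state of the nine parties on $n\leq36L^\alpha$ qubits with the following properties.}

\emph{(a) Although $\la\Sigma\ra=4\ln2$, every coupling satisfies}
\begin{equation}
\Pr\big(\Sigma\leq-(L-5)\ln2\big)\geq1/12\,.
\end{equation}

\emph{(b) However one nonzero eigenvalue $e^{-s_X}$ of each marginal is chosen, there are sets of parties $X,Y$ with}
\begin{equation}
s_X+s_Y-s_{X\cup Y}-s_{X\cap Y}\leq-\tfrac13(L-3)\ln2\,.
\end{equation}

Part (a) excludes Eq.~\eqref{ft} for all $\lambda$ and $\gamma$, and indeed any dimension-independent tail bound that tends to zero. Part (b) makes no reference to probabilities. For nine classical parties, by contrast, a union bound gives a sample that obeys all instances of strong subadditivity up to a constant. Since $1/\alpha>0.616$, the violations grow faster than the $\sqrt n$ fluctuations of entropy in independent copies of a fixed state.

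We will encode a qubit so that the entropies of $BA_0$ and $BA_1$ act on it as $\sigma_x$ and $\sigma_y$, magnified by a factor of order $L$. The size of the encoding is controlled by an algebraic identity.

\paragraph*{A bilinear identity}
There are $R\leq2L^\alpha$ and bilinear maps $f,g,f',g':\mbb{F}_2^L\times\mbb{F}_2^L\to\mbb{F}_2^R$ such that
\begin{equation}
\label{bil}
(u\cdot y)(v\cdot z)=f(u,v)\cdot g(y,z)+f'(u,z)\cdot g'(v,y)\,.
\end{equation}
This is a four-linear counterpart of Hrube\v{s}'s subquadratic sum-of-squares formula \cite{hru24}, to whom the exponent is due. We prove the form we need by splitting degrees, in the manner of Ref.~\cite{cro17}.

For vectors in $\mbb{F}_2^2$ write $[u,v]=u_0v_1+u_1v_0$. The Pl\"ucker relation says that $T=[u,y][v,z]$ is the sum of $T_1=[u,v][y,z]$ and $T_2=[u,z][v,y]$. If $L=2^\kappa$, the left side of Eq.~\eqref{bil} equals $T^{\otimes\kappa}$ after the coordinates of $y$ and $z$ are relabeled.

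The forms $[u,v]$, $u_0v_0$, $u_1v_1$, $u_0v_1$ are a basis of the bilinear forms in $(u,v)$. Give them the degrees $0,1,1,2$, do the same for $(y,z)$, and let degrees add in products. Then $T_1$ has degree zero. Since
\begin{equation}
\begin{split}
T={}&u_0v_0\,y_1z_1+u_1v_1\,y_0z_0\\
&+u_0v_1[y,z]+[u,v]\,y_0z_1\,,
\end{split}
\end{equation}
every term of $T_2=T+T_1$ has degree at most two.

Expand $(T_1+T_2)^{\otimes\kappa}$ and collect the summands with at most $\kappa/2$ factors $T_2$. Each of their terms is a basis form in $(u,v)$ times a basis form in $(y,z)$, of total degree at most $\kappa$. One of the two factors therefore has degree at most $\kappa/2$. On either side, the number of such basis forms is
\begin{equation}
\sum_{l\leq\kappa/2}\binom{2\kappa}{l}\leq3^{\kappa/2}\left(1+\tfrac13\right)^{2\kappa}=L^\alpha\,.
\end{equation}
Grouping the terms by their low-degree factor leaves at most $2L^\alpha$ products, which define $f\cdot g$. The remaining summands have fewer than $\kappa/2$ factors $T_1$. Exchanging $v$ and $z$ exchanges $T_1$ and $T_2$, so the same argument gives $f'\cdot g'$.

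\paragraph*{Encoding}
Put $\ell=L-1$. Party $B$ holds a logical qubit, two $\ell$-qubit registers, and $R$ maximally mixed ancillas. We label the bases of the two registers by vectors $y,z\in\mbb{F}_2^L$ whose first coordinate is $1$. Each register starts in the uniform superposition $\ket{+}$. On the logical qubit let $P_0=\sigma_x$ and $P_1=\sigma_y$, and let $\Pi_{i,a}$ project onto the eigenvalue $(-1)^a$ of $P_i$.

For $u,u',v,v'\in\mbb{F}_2^L$ and $w\in\mbb{F}_2^R$, define unitaries controlled on $\ket{y,z}$ by
\begin{equation}
\begin{split}
U_0&=(-1)^{u'\cdot z}\,P_0^{\,u\cdot y}\otimes\sigma_z^{f'(u,z)}\,,\\
U_1&=(-1)^{v'\cdot y}\,P_1^{\,v\cdot z}\otimes\sigma_x^{g'(v,y)}\,,\\
C_w&=(-1)^{w\cdot g(y,z)}\,.
\end{split}
\end{equation}
The second tensor factors are Pauli strings on the ancillas. Exchanging $U_0$ and $U_1$ produces the sign with exponent $(u\cdot y)(v\cdot z)+f'(u,z)\cdot g'(v,y)$. By Eq.~\eqref{bil}, therefore,
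\begin{equation}
\label{W}
W\equiv C_wU_1U_0=C_{w+f(u,v)}U_0U_1\,.
\end{equation}
Choose $u,u',v,v',w$ independently and uniformly, and apply $W$ to $B$. Give the other two parties the classical keys
\begin{equation}
A_0=(v,v',w)\,,\qquad A_1=\big(u,u',w+f(u,v)\big)\,.
\end{equation}
One laboratory uses $6L-1+3R\leq12L^\alpha$ qubits.

Each key $A_i$ is uniform and independent of the parameters of $U_i$. By Eq.~\eqref{W}, it determines $WU_i^\dagger$. Up to a unitary controlled by the key, the state of $BA_i$ is thus a maximally mixed key times the input of $B$ averaged over $U_i$.

Take $i=0$; the other case is symmetric. The average over $u'$ makes the $z$ register maximally mixed. The factor $\sigma_z^{f'(u,z)}$ then acts only on maximally mixed systems and has no effect. For a logical input $\varrho$, the $(y,\tilde y)$ block is the average of $2^{-\ell}P_0^{\,u\cdot y}\varrho P_0^{\,u\cdot\tilde y}$. If $y\neq\tilde y$, the exponents are independent uniform bits, and the block is $2^{-\ell}\Pi_{0,0}\varrho\Pi_{0,0}$. If $y=\tilde y$, it is $2^{-\ell}\sum_a\Pi_{0,a}\varrho\Pi_{0,a}$. Consequently the channel from the logical qubit to $BA_i$ is unitarily equivalent to
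\begin{equation}
\label{chan}
\varrho\mapsto\sum_{a=0,1}\Pi_{i,a}\varrho\Pi_{i,a}\otimes\tau_a\otimes\frac{\id}{2^{n_0}}\,,
\end{equation}
where $\tau_0=\proj{+}$, $\tau_1=\id/2^\ell$ and $n_0=\ell+2L+2R$.

The two keys together determine $W$. The channel to the whole laboratory is therefore unitarily equivalent to appending a fixed state with $2^{n_1}$ equal nonzero eigenvalues, where $n_1=4L+2R$.

\paragraph*{The paradox}
Encode the three qubits of $(\ket{000}+\ket{111})/\sqrt2$ independently, one in each laboratory. When $P_i$, $P_j$, $P_k$ are measured on this state, the outcome bits are uniform over the four strings of even parity for $ijk=000$. They are uniform over the four strings of odd parity for $ijk=011,101,110$ \cite{mer90}.

In this paragraph we measure entropies in bits. By Eq.~\eqref{chan}, their possible values are
\begin{equation}
\begin{split}
s_{X_i}&=n_0+1+\ell a_i\,,\\
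s_{X_iY_jZ_k}&=3n_0+2+\ell N_{ijk}\,,
\end{split}
\end{equation}
and likewise for $Y_j$ and $Z_k$ with $b_j$ and $c_k$. Each of $a_i,b_j,c_k$ is a uniform bit. The variable $N_{000}$ lies in $\{0,2\}$, the other three lie in $\{1,3\}$, and all four have mean $3/2$. Thus
\begin{equation}
\Sigma_{ijk}=1+\ell K_{ijk}\,,\quad K_{ijk}=a_i+b_j+c_k-N_{ijk}\,.
\end{equation}
Let $K$ be the sum of the four $K_{ijk}$. Each of the six bits occurs in it twice, so $K$ is odd for every choice of eigenvalues.

In any coupling $\la K\ra=0$ and $K\geq-11$. If $p=\Pr(K\leq-1)$, then $0\geq(1-p)-11p$, and so $p\geq1/12$. Since $\Sigma=4+\ell K$, this proves (a).

For (b), fix a choice of eigenvalues and let $t\geq0$ be its largest violation of strong subadditivity. Two instances with disjoint sets give $\Sigma_{ijk}\geq-2t$. Three further instances read
\begin{equation}
\begin{split}
s_{X_i}-s_{X_iY_jZ_k}&\leq s_{\mc{X}}-s_{\mc{X}Y_jZ_k}+t\,,\\
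s_{Y_j}-s_{\mc{X}Y_jZ_k}&\leq s_{\mc{Y}}-s_{\mc{XY}Z_k}+t\,,\\
s_{Z_k}-s_{\mc{XY}Z_k}&\leq s_{\mc{Z}}-s_{\mc{XYZ}}+t\,.
\end{split}
\end{equation}
Each laboratory has the single entropy value $n_1+1$, and their union has the single value $3n_1$. Adding the three lines therefore yields
\begin{equation}
-2t\leq1+\ell K_{ijk}\leq3+3t\,.
\end{equation}
Because $K$ is odd, some $K_{ijk}$ is a nonzero integer. Hence $t\geq(\ell-2)/3$, which completes the proof of Theorem 2.

\subparagraph{Spectral inequalities and nonlocal games}

To compare spectra across dimensions we use the rescaled eigenvalue $r_X=d_Xe^{-s_X}$, where $d_X$ is the dimension of $X$. Its distribution is unchanged when a party receives a maximally mixed ancilla. A \emph{spectral inequality} is a bound, valid in all local dimensions, on a functional
\begin{equation}
\label{spec}
F(\rho)=\sum_X\la\varphi_X(r_X)\ra=\sum_X\tr{\rho_X\,\varphi_X(d_X\rho_X)}.
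\end{equation}
We only need step functions $\varphi_X$ with finitely many rational values and rational jump points.

In a two-player game, questions $i,j\in\{1,\dots,Q\}$ are drawn with rational probabilities $\pi_{ij}$. The players answer $a,b\in\{0,\dots,m-1\}$ without communicating, and receive the payoff $V_{ij}(a+mb)\in\{0,1\}$. Let $\omega$ be the best classical winning probability, and $\omega^*$ the supremum over finite-dimensional entangled strategies.

Introduce parties $B,A_1,\dots,A_Q$ and $B',A_1',\dots,A_Q'$, and put $X_i=BA_i$ and $Y_j=B'A_j'$. For an integer $q>m^2$, define step functions by counting integers $l$,
\begin{equation}
\begin{split}
a(r)&=\#\{1\leq l<m:\ r\geq q^{4l-1}\}\,,\\
b(r)&=\#\{1\leq l<m:\ r\geq q^{4ml-1}\}\,,\\
c(r)&=\#\{1\leq l<m^2:\ r\geq q^{4l-3}\}\,.
\end{split}
\end{equation}
With $a_i=a(r_{X_i})$, $b_j=b(r_{Y_j})$ and $c_{ij}=c(r_{X_iY_j})$, set
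\begin{equation}
\label{F}
F(\rho)=\sum_{i,j}\pi_{ij}\la a_i+mb_j-c_{ij}+V_{ij}(c_{ij})\ra.
\end{equation}
This has the form \eqref{spec}, so its value does not depend on a coupling.

\textbf{Theorem 3.} \emph{For every such game and every integer $q>m^2$, the supremum over all states in all finite local dimensions satisfies}
\begin{equation}
\label{main3}
\Big|\sup_\rho F(\rho)-\omega^*\Big|\leq\frac{3m^2}{q}\,.
\end{equation}
\emph{The supremum over classical distributions satisfies the same estimate with $\omega$ in place of $\omega^*$.}

We first prove the upper bounds. For each pair $(i,j)$ use the coupling of Eq.~\eqref{sub}. We have $\la r_{X_i}r_{Y_j}/r_{X_iY_j}\ra\leq1$, and $\la1/r_X\ra=\mathrm{rank}\,\rho_X/d_X\leq1$ for every $X$. By Markov's inequality,
\begin{equation}
\label{good}
r_{X_i}\geq\frac1q\,,\quad r_{Y_j}\geq\frac1q\,,\quad r_{X_iY_j}\geq\frac{r_{X_i}r_{Y_j}}{q}
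\end{equation}
hold except with probability $3/q$. When they hold, $r_{X_i}\geq q^{4a_i-1}$ and $r_{Y_j}\geq q^{4mb_j-1}$. Then $r_{X_iY_j}\geq q^{4(a_i+mb_j)-3}$, that is, $c_{ij}\geq a_i+mb_j$.

If equality holds here, the expression averaged in Eq.~\eqref{F} is $V_{ij}(a_i+mb_j)$. If the inequality is strict, it is at most zero. When Eq.~\eqref{good} fails, it is at most $m^2$. Hence
\begin{equation}
F(\rho)\leq\sum_{i,j}\pi_{ij}\la V_{ij}(a_i+mb_j)\ra+\frac{3m^2}{q}\,.
\end{equation}
In this coupling $(a_i,b_j)$ is distributed as the outcome of local measurements of $a(d_{X_i}\rho_{X_i})$ and $b(d_{Y_j}\rho_{Y_j})$ on $\rho$. These form an entangled strategy, so the sum is at most $\omega^*$. For a classical distribution all answers are functions of one shared sample, and the sum is at most $\omega$.

For the classical lower bound, take an optimal deterministic strategy $(a_i,b_j)$. Let $B$ and $B'$ be trivial, and let the other parties be independent. Make $A_i$ uniform on a fraction $q^{-4a_i}$ of its alphabet, and $A_j'$ uniform on a fraction $q^{-4mb_j}$. Then $F=\omega$.

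For the quantum lower bound, take any entangled strategy, with outcome probabilities $p(a,b|i,j)$. By Naimark dilation with an $m$-level ancilla, we may assume that the first player uses projectors $\Pi_{i,a}$ of rank $D/m$ on $\mbb{C}^D$, and similarly for the second. Let $B$ consist of $\mbb{C}^D$ and a register of dimension $q^{4m^2}$ in the state $\ket{0}$. For $0\leq l<m^2$, let $\mc{K}_l$ be a subspace of this register that contains $\ket{0}$ and has a fraction $q^{-4l}$ of its dimension. For fixed $i$, the subspaces
\begin{equation}
E_{i,a}=\mathrm{ran}\,\Pi_{i,a}\otimes\mc{K}_a
\end{equation}
are orthogonal, and their sum contains the support of the state of $B$. Construct $B'$ and $E'_{j,b}$ in the same way, using $\mc{K}_{mb}$.

Let $h_i$ act as an independent Haar-random unitary on each $E_{i,a}$, and as the identity on their complement. Define $h_j'$ likewise. Averaging over $h_i\otimes h_j'$ turns the state of $BB'$ into
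\begin{equation}
\label{ideal}
\sum_{a,b}p(a,b|i,j)\,\tau_{i,a}\otimes\tau'_{j,b}\,,
\end{equation}
where $\tau_{i,a}$ and $\tau'_{j,b}$ are maximally mixed on the corresponding subspaces.

We realize all these averages in one state by masking with a random group element, a familiar device in cryptography \cite{kil88}. Apply an independent Haar-random unitary $W$ to $B$, and let the $i$th key be $W_i=Wh_i^{-1}$. This key is Haar distributed and independent of $h_i$, and $W=W_ih_i$. Do the same independently on $B'$. Conditioned on $W_i$ and $W_j'$, the state of $BB'$ is then Eq.~\eqref{ideal} conjugated by $W_i\otimes W_j'$.

To make the keys finite, partition each unitary group into $M$ cells of equal measure, all but a fraction $\eta$ of which have diameter at most $\eta$ in operator norm. Such a partition exists for large $M$: take a finite partition into small sets, cut each set into pieces of measure $1/M$, and pool the remainders. Party $A_i$ stores the cell containing $W_i$, and $A_j'$ the cell containing $W_j'$.

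The marginal on $X_iY_j$ is now a direct sum of $M^2$ equally weighted blocks. All but a fraction $2\eta$ of the normalized blocks lie within $4\eta$, in trace norm, of a unitary conjugate of Eq.~\eqref{ideal}. The marginals on $X_i$ and $Y_j$ behave in the same way. The number $M$ cancels from the rescaled eigenvalues, and the block dimensions are fixed. As $\eta\to0$, continuity of eigenvalues therefore gives the limits in distribution
\begin{equation}
\label{lim}
\begin{split}
r_{X_i}&\to m\,p(a|i)\,q^{4a}\,,\\
r_{Y_j}&\to m\,p(b|j)\,q^{4mb}\,,\\
r_{X_iY_j}&\to m^2p(a,b|i,j)\,q^{4(a+mb)}\,,
\end{split}
\end{equation}
with $(a,b)$ drawn from $p(a,b|i,j)$.

In each line, the coefficient of the power of $q$ is less than $q$. It exceeds $1/q$ except on outcomes of total probability at most $1/q$. Away from these outcomes, the three step functions are continuous at the limits \eqref{lim} and take the values $a$, $b$ and $a+mb$. Each of the functions $a$, $mb$ and $V_{ij}(c)-c$ varies by at most $m^2$. Consequently $\liminf_{\eta\to0}F$ is at least the winning probability of the strategy minus $3m^2/q$. Theorem 3 follows.

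\paragraph*{Undecidability}
Ji, Natarajan, Vidick, Wright and Yuen \cite{ji20} gave a computable map from Turing machines to games, such that $\omega^*=1$ if the machine halts and $\omega^*\leq1/2$ otherwise. Choosing $q=30m^2$ in Eq.~\eqref{main3}, we obtain the following.

\textbf{Corollary.} \emph{Given the number of parties and the step functions in Eq.~\eqref{spec}, it is undecidable whether $\sup_\rho F\geq0.9$ or $\sup_\rho F\leq0.6$, even under the promise that one of these holds. The supremum is over all finite local dimensions.}

In particular, no sound and effectively enumerable system of rules can derive $F\leq0.8$ in every case where $F\leq0.6$ is true for all states. Running such a system alongside the machine would decide the halting problem.

\subparagraph{Concluding remarks}

Holevo's bound and strong subadditivity each hold run by run, up to fluctuations whose tails decay at the optimal rate $1/2$. Nevertheless, no single probability distribution of subsystem entropies supports all entropy inequalities, and the inequalities that have a fluctuation theorem are not closed under addition. A general theory must therefore give up positive probabilities, or give up assigning to every subsystem one entropy with the statistics of its own spectrum. The quasiprobabilities of Refs.~\cite{kwo19,zha22} and the composite observable of Ref.~\cite{kaf12} are examples of these two options.

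We have not settled whether Eq.~\eqref{ft} holds at the endpoint $\lambda=1/2$ in Theorem 1. Nor do we claim that nine parties, or the exponent $1/\alpha$, are optimal in Theorem 2. It would be interesting to know whether, for a fixed number of parties, the violation can be proportional to the number of qubits.

\end{document}
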